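# Never above a rejected price: optimal left-consistent pricing in repeated posted-price auctions with strategic buyer

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a seller who repeatedly posts prices to one strategic buyer with a fixed private valuation and a discount rate $\gamma$. The seller promises never to exceed a price that the buyer has rejected. This property, left consistency, is violated by the known algorithms with strategic regret $O(\log\log T)$. We determine what the promise costs.

First, with $H=1/(1-\gamma)$, we show that the minimax strategic regret of deterministic left-consistent algorithms is
$$\Theta\big(\min\{T,\sqrt{HT},H^{3/2}\}+\log\log T\big).$$
Without the promise, the dependence on $H$ is known to be nearly linear. Second, we find the exact leading constant. A horizon-independent algorithm has regret at most $\sqrt{2/\pi}\,H^{3/2}+\log_2\log_2T+O(H\log 2H)$ against both strategic and truthful buyers, and the factor $\sqrt{2/\pi}$ cannot be reduced. Finally, we show that when no bound on the discount rate is known, the optimal dependence on $H$ becomes $\Theta(H^2)$.

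## 1 Introduction

Much online advertising is sold in second-price auctions with reserve, and many of these auctions attract only one bidder [1, 11]. The reserve then acts as a posted price. An advertiser who meets the same seller many times understands that his decisions shape future prices, and he may refuse a profitable offer in order to lower them.

We work in the model of Amin et al. [1]. The seller announces a deterministic pricing algorithm. The buyer has a fixed valuation and maximizes his discounted surplus over $T$ rounds. The seller's regret is her shortfall from collecting the valuation in every round.

For this model, Drutsa [4] achieved the optimal rate $\log\log T$ with the algorithm PRRFES. He also proved that a horizon-independent algorithm has linear regret if it is both *right-consistent* (it never goes below an accepted price) and *left-consistent* (it never goes above a rejected one). PRRFES keeps the first property and drops the second.

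In [5], Drutsa pointed out that revising rejected prices may confuse a buyer, and he built the weakly consistent algorithm prePRRFES, whose prices never decrease. That algorithm still raises prices above rejected ones. It also has linear regret against a truthful buyer, which [5] suggests is the cost of pricing consistently. To our knowledge, left consistency has not been studied on its own.

Our research goal is to answer the following question: *can a seller respect every refusal, and how much revenue does she lose by doing so?* The difficulty is that such a seller hands the buyer an option. By refusing any price once, he caps all future prices at that level.

*Our first contribution* is a lower bound. The option forces the seller to take about $H^2$ rounds to reduce the buyer's surplus by a constant factor, although he effectively looks only $H$ rounds ahead. We deduce that the regret is at least
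$$(1-o(1))\sqrt{\tfrac2\pi\,H^3\big(1-e^{-T/H^2}\big)}$$
as $H\to\infty$ and $T/H\to\infty$, even if the seller knows $T$ and $\gamma$ (Theorem 1).

*Our second contribution* is a matching left-consistent algorithm (Theorem 2). It needs only an upper bound on the discount rate and also works against a truthful buyer. Its horizon-independent version has regret $O(\log\log T)$ for each fixed $\gamma$. So either half of consistency is compatible with the optimal rate in $T$, but the left half is polynomially more expensive in $H$. Together, the two theorems give the minimax regret for all $T$ and $\gamma$ (Corollary 1).

*Finally*, we study a seller who knows nothing about $\gamma$. One left-consistent algorithm attains $\log_2\log_2T+O(H^2)$ for all discount rates at once, and the order $H^2$ is then necessary (Theorems 3 and 4).

## 2 Preliminaries

### 2.1 Setup of repeated posted-price auctions

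The buyer has a valuation $v\in[0,1]$. In round $t=1,\dots,T$, an algorithm $\mathcal A$ posts a price $p_t\in[0,1]$ that is determined by the buyer's earlier decisions. The buyer accepts it ($a_t=1$) or rejects it ($a_t=0$). His surplus in that round is $s_t=a_t(v-p_t)$, and the seller's regret is
$$\mathrm{Reg}=\sum_{t=1}^T(v-a_tp_t).$$
An algorithm is *horizon-independent* if it does not depend on $T$.

A *truthful* buyer accepts exactly when $p_t\le v$. A *strategic* buyer knows $\mathcal A$ and $T$ and maximizes $\sum_{t\le T}\gamma_ts_t$ for a positive discount sequence $\{\gamma_t\}$. Unless stated otherwise, $\gamma_t=\gamma^{t-1}$ with $\gamma\in(0,1)$, and the resulting regret is written $\mathrm{SReg}(T,\mathcal A,v,\gamma)$. All our bounds hold however the buyer breaks ties.

The parameters $\gamma$ and $H=1/(1-\gamma)$ determine each other. We call a buyer *$H$-bounded* if he is truthful, or if he is strategic with $\gamma_{t+1}\le\gamma\,\gamma_t$ for all $t$. This covers all smaller discount rates. For a suitable $H$, it also covers each decreasing geometrically concave sequence of [5].

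### 2.2 Notations and auxiliary definitions

Along an optimal strategy of a buyer with discount rate $\gamma$, define the *continuation surplus*
$$W_t=\sum_{j=0}^{T-t}\gamma^js_{t+j}.$$
An optimal strategy is optimal from every round it reaches, and rejecting everything is always possible. Hence $W_t\ge0$. Since $s_t=W_t-\gamma W_{t+1}$, we have
$$\mathrm{SReg}=v\cdot\#\{t:a_t=0\}+W_1+\frac1H\sum_{t=2}^TW_t.\tag{1}$$

We put
$$\Lambda_t=\sum_{j=1}^{T-t}\gamma^j=(H-1)(1-\gamma^{T-t}),\qquad M=H^2\big(1-e^{-T/H^2}\big).$$
Note that $(1-1/e)\min\{T,H^2\}\le M\le\min\{T,H^2\}$. We will often use $\gamma H=H-1$ and $\gamma^n\le e^{-n/H}$.

Let $c=\sqrt{2/\pi}$. The normalized Mills ratio of the Gaussian distribution is
$$\psi(x)=c\int_0^\infty e^{-xz-z^2/2}\,dz,\qquad x\ge0.$$
It is smooth and log-convex, and it decreases from $\psi(0)=1$ to $0$. The function $|\psi'|$ is positive and decreases to $0$. Moreover,
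$$x\psi(x)+|\psi'(x)|=c\qquad\text{and}\qquad|\psi'(x)|\le\psi(x).\tag{2}$$
The identity follows by integrating $(x+z)e^{-xz-z^2/2}$. The inequality holds because $|\psi'|/\psi$ is nonincreasing and equals $c<1$ at zero.

### 2.3 Background on pricing algorithms

**Notion of consistency.** We isolate one half of the definition of consistency in [11].

**Definition 1.** An algorithm is *left-consistent* (in the class $\mathbf{C_L}$) if, for every buyer strategy, $a_t=0$ implies $p_{t'}\le p_t$ for all $t'>t$.

Right consistency [4] is the mirror condition: $a_t=1$ implies $p_{t'}\ge p_t$ for all $t'>t$. A *consistent* algorithm satisfies both. We study
$$\mathcal R(T,\gamma)=\inf_{\mathcal A\in\mathbf{C_L}}\ \sup_{v\in[0,1]}\mathrm{SReg}(T,\mathcal A,v,\gamma),$$
where $\mathcal A$ may depend on $T$ and $\gamma$.

**Background.** Against a truthful buyer, the Fast Search of Kleinberg and Leighton [10] is optimal, with regret $\Theta(\log\log T)$.

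Against a strategic buyer, the algorithm Monotone [1] lowers the price until it is accepted and then keeps it. It is left-consistent, and its regret is $O(\sqrt{HT})$ when it is tuned to $T$ and $\gamma$ [11]. We know of no better earlier guarantee in $\mathbf{C_L}$. Mohri and Muñoz Medina [11] proved a matching lower bound for monotone algorithms with convex price sequences.

Without the constraint, the following bounds are known for $H\ge2$:

- $O(H\log T\log\log T)$ for PFS [11];
- $O(H\log H\log\log T)$ for PRRFES [4, 5];
- $O(H\log H+\log T)$ for the algorithm of Haghtalab et al. [8];
- the lower bound $\Omega(\min\{T,H\})$ for every algorithm [1].

PFS needs a comment. It repeats a rejected price for several penalization rounds, and its analysis needs the buyer to reject all of them. The formalization in [5, Def. 5] ensures this by resuming the upward search after a purchase in a penalization round. That step violates Definition 1.

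### 2.4 Related work

The closest studies are [4, 5, 6, 11], described above. Zuo [14] obtains regret $\Theta(H)$ when the seller may offer menus of fractional allocations. Vanunts and Drutsa [13] find that Bayesian-optimal pricing need not be consistent.

Other promises about prices have been studied in different models. These include not raising the price after a purchase [3], markdown-only pricing [9], and price protection [7]. Lower prices for repeat purchasers appear in the two-period model of [2].

We borrow several tools. The descending price sequence comes from [1], the doubly exponential search from [10], and the exploitation rounds from [4]. Delaying the reaction to a decision in order to control incentives is an idea from [1, 8]. Our lower bound uses Myerson's envelope argument [12] and the trade-off between lost sales and information rent, as do those of [1, 14].

## 3 Lower bounds for left-consistent pricing

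We begin with the consequence of the buyer's option to cap prices. All proofs are in Appendix A.

**Proposition 1.** *Let $\mathcal A\in\mathbf{C_L}$. Along any optimal strategy and for any $t<T$,*
$$W_{t+1}\ge\gamma^{-1}\Big(1-\frac1{\Lambda_t}\Big)W_t.\tag{3}$$
*If $a_t=0$, then $W_{t+1}=\gamma^{-1}W_t$.*

Far from the horizon, the factor in (3) is close to $1-(H-1)^{-2}$, because the terms of order $1/H$ cancel. Any surplus given to the buyer at the start must therefore be sustained for about $M$ rounds.

**Lemma 1.** *Let $H\to\infty$ and $T/H\to\infty$, and let $T_0=o(M)$ be a nonnegative integer. If an optimal strategy against $\mathcal A\in\mathbf{C_L}$ has $n$ rejections in the first $T_0$ rounds, then, uniformly in $\mathcal A$ and $v$,*
$$\mathrm{SReg}(T,\mathcal A,v,\gamma)\ge vn+(1-o(1))\frac MH\,\gamma^{-n}W_1.$$

Informally, suppose that valuation $v$ misses the first $d(v)$ rounds. To stop this buyer from imitating lower valuations, the seller must leave him about $H/|d'(v)|$ per round. The regret is then about $v\,d(v)+HM/|d'(v)|$. By (2), this expression is constant when $v=\psi(d/\sqrt{HM})$. The next theorem shows that no algorithm beats this schedule.

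**Theorem 1.** *As $H\to\infty$ and $T/H\to\infty$,*
$$\mathcal R(T,\gamma)\ge(1-o(1))\sqrt{2HM/\pi}.$$

For the remaining ranges of parameters we use two bounds that hold for all algorithms. The first is, up to the constant, that of [1]. The second adapts the argument of [10] to a strategic buyer.

**Proposition 2.** *Let $\mathcal A$ be any algorithm, $T\ge2$, and $R=\sup_v\mathrm{SReg}(T,\mathcal A,v,\gamma)$. Then:*

*(a) $R\ge\frac14\sum_{t=1}^T\gamma^{t-1}$;*

*(b) $R\ge(1-\delta)\big(\log_2\log_2T-\log_2\log_2(12RH/\delta)\big)$ for every $\delta\in(0,1/2]$.*

## 4 Left-consistent optimal pricing

Our algorithm has two parts. Descending prices locate the valuation roughly, and a search then refines it. We describe the search first, since Section 5 uses it as well.

### 4.1 Slowly rising search

The algorithm $\mathrm{SRS}(q,w,H)$ searches an interval $[q,q+w]\subseteq[0,1]$, where $w>0$. It sells mostly at a base price below the valuation and only occasionally posts a higher *test* price.

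Put $K=\lceil\sqrt H\rceil\ge2$, $\rho=1-H^{-2}$, $q_0=q$ and $w_0=w$. For $l\ge0$, let
$$N_l=12K^{2^l},\qquad\epsilon_l=\frac{w_l}{N_l},\qquad w_{l+1}=3\epsilon_l,\qquad\beta_l=\frac{\epsilon_l}{2H^2},$$
$$D_l=\lceil H\ln(2H^3N_l)\rceil,\qquad J_l=\lceil H^2\ln N_l\rceil+D_l+2^{2^l}.$$

The algorithm starts with an *opening block* of $D_0$ rounds at the price $q_0$. It then runs phases $l=0,1,\dots$, each in two steps.

1. **Test blocks.** For $k=3,\dots,N_l-1$, offer the test price $q_l+k\epsilon_l$. In the next round, offer $q_l$ if the test was accepted and $q_l+\beta_l$ if it was rejected. Then offer $q_l$ for $D_l$ rounds. Stop after the first block whose test was rejected, and call its index $k_l$. If no test is rejected, put $k_l=N_l$.

2. **Ramp block.** Put $q_{l+1}=q_l+(k_l-3)\epsilon_l$ and $y_l=q_{l+1}+\epsilon_l$. For $j=1,\dots,J_l$, offer
$$\min\{q_{l+1},\ y_l-(y_l-q_l)\rho^j\}.$$

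All prices other than test prices are called *service* prices. If a service price is rejected, the schedule is abandoned and that price is offered forever. We then say that the buyer has *locked* it.

Locking costs the buyer one purchase now. Tests are rare enough, and the ramp slow enough, that locking saves him slightly less than one purchase in discounted terms. The surcharge $\beta_l$ outweighs any delayed benefit of rejecting a test.

**Proposition 3.** *The algorithm $\mathrm{SRS}(q,w,H)$ is left-consistent, and its prices lie in $[q,q+w]$. Suppose that the buyer is $H$-bounded and*
$$\frac w{H+2}\le v-q\le w.\tag{4}$$
*Then he accepts all service prices. For any horizon of at most $T$ rounds, $T\ge2$, the regret is at most $wB+\log_2\log_2T+2$, where*
$$B=\min\{T,\ M+CH^{3/2}\ln(2H)\}$$
*and $C$ is an absolute constant.*

### 4.2 Descending prices with a rebate

Fix a scale $S\ge H+2$, and put
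$$P_t=\psi(t/S),\qquad\sigma_t=P_{t-1}-P_t.$$
The algorithm $\mathrm{DPR}(H,S)$ offers $P_1,P_2,\dots$ until a price is accepted. If this price is $P_t$, it then runs $\mathrm{SRS}(q,w,H)$ with
$$q=P_t-(H+1)\sigma_t,\qquad w=(H+2)\sigma_t.\tag{5}$$

Here $q+w=P_{t-1}$, which is the last rejected price (or $1$ if $t=1$). Convexity and (2) give $\sigma_t\le P_{t-1}/S$, so $q\ge0$. By Proposition 3, DPR is left-consistent.

The first purchase is thus followed by a rebate. Some rebate is unavoidable for a horizon-independent no-regret algorithm in $\mathbf{C_L}$. An algorithm that never went below an accepted price would be consistent, and so would have linear regret [4].

**Proposition 4.** *Against $\mathrm{DPR}(H,S)$, an $H$-bounded buyer never rejects a price $P_t<v$. If he accepts $P_t$, then (4) holds for the parameters (5).*

**Theorem 2.** *For every $H$-bounded buyer, $v\in[0,1]$ and $T\ge2$, the regret of $\mathrm{DPR}(H,S)$ is at most*
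$$\sqrt{2/\pi}\,\max\Big\{S,\frac{(H+2)B}S\Big\}+\log_2\log_2T+3.\tag{6}$$
*In particular, the horizon-independent choice $S=H^{3/2}+2$ gives regret at most*
$$\sqrt{2/\pi}\,H^{3/2}+\log_2\log_2T+O(H\ln(2H)).\tag{7}$$

Neither leading coefficient in (7) can be lowered, by Theorem 1 and Proposition 2(b). Tuning $S$ to the horizon gives the minimax regret.

**Corollary 1.** *For all $T\ge4$ and $\gamma\in(0,1)$, with absolute constants,*
$$\mathcal R(T,\gamma)=\Theta\big(\min\{T,\sqrt{HT},H^{3/2}\}+\log\log T\big).$$
*If $H\to\infty$, $T/H\to\infty$ and $\log\log T=o(H^{3/2})$, then*
$$\mathcal R(T,\gamma)=(1+o(1))\sqrt{\tfrac2\pi\,H^3\big(1-e^{-T/H^2}\big)}.$$

For $H\le T\le H^2$, therefore, no left-consistent algorithm improves on the order of Monotone. Beyond $T=H^2$, the regret saturates at order $H^{3/2}$, apart from the term $\log\log T$. At $T=H^3$, for example, right-consistent pricing loses at most $H$ times a polylogarithmic factor, while left-consistent pricing must lose about $0.8H^{3/2}$.

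## 5 Pricing without knowledge of the discount

DPR uses a bound on $H$ to set the speed of its descent. If the descent is fixed in advance, a very patient buyer reaches low prices at negligible cost, and Lemma 1 gives a larger bound.

**Theorem 3.** *Let $\mathcal A\in\mathbf{C_L}$ depend on neither $T$ nor $\gamma$. As $H\to\infty$ and $T/H^2\to\infty$,*
$$\sup_v\mathrm{SReg}(T,\mathcal A,v,\gamma)\ge(1-o(1))H^2.$$

Trying successively larger guesses for $H$ in SRS does not work, because a patient buyer may lock the price while the guess is still too small. Instead, we let the buyer reveal his patience before the search begins. The algorithm *Wait and Search* (WS) has three stages.

1. **Levels.** Level $i=0,1,\dots$ consists of nine rounds at the price $2^{-i}$. If all nine are rejected, go to level $i+1$. If the first is accepted, go at once to stage 2.

2. **Waiting.** Step $k=0,1,\dots$ consists of four rounds at the same price $2^{-i}$. If all four are rejected, go to step $k+1$. If the first is accepted, go at once to stage 3.

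3. **Search.** Put $q=2^{-i-k}/128$. Put $h=2^{1-i}$ if $k=0$ and $i\ge1$, and $h=2^{-i}$ otherwise. Run $\mathrm{SRS}(q,h-q,\hat H)$ with $\hat H=35h/q$.

If the buyer accepts in any other round of a level or a step, the price stays at $2^{-i}$ forever.

Prices do not increase in the first two stages, and $h$ is the lowest price rejected there (or $1$ if none was rejected). So WS is left-consistent. Each waiting step halves the base price, and the buyer chooses to wait for roughly $\log_2H$ steps.

**Theorem 4.** *For all $\gamma\in(0,1)$, $v\in[0,1]$ and $T\ge2$,*
$$\mathrm{SReg}(T,\mathrm{WS},v,\gamma)\le\log_2\log_2T+O(H^2).$$
*Against a truthful buyer, the regret of WS is at most $\log_2\log_2T+O(1)$.*

## 6 Conclusions

A seller can treat every refusal as a permanent price cap and still have regret $O(\log\log T)$ against both truthful and strategic buyers. The cost of the promise lies in the dependence on the buyer's patience. For long horizons, this cost is asymptotically $\sqrt{2/\pi}\,H^{3/2}$ when a bound $H$ is known, and of order $H^2$ when none is known. Our lower bounds concern deterministic algorithms, as in [4, 5]. We have not determined the optimal constant in front of $H^2$.

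## A Missed proofs

### A.1 Missed proofs from Section 3

#### A.1.1 Proof of Proposition 1

The buyer may reject $p_t$ and accept all later prices, each of which is at most $p_t$. Hence $W_t\ge\Lambda_t(v-p_t)$. Together with $W_t\ge0$, this gives $s_t\le W_t/\Lambda_t$. Both claims now follow from $\gamma W_{t+1}=W_t-s_t$. ∎

#### A.1.2 Proof of Lemma 1

Put $S=\sqrt{HM}$. Since $M/H\to\infty$, we have $H=o(S)$ and $S=o(M)$.

For $t\le T-S$ we have $\gamma^{T-t}=o(1)$, so eventually $1/\Lambda_t\le(1+2\gamma^{T-t})/(H-1)$. The factor in (3) is then at least $1-\delta_t$, where
$$\delta_t=\frac{1+2H\gamma^{T-t}}{(H-1)^2}=o(1).$$
Also, uniformly in $t\le T-S$,
$$\sum_{t'<t}\delta_{t'}\le\frac{t+2H^2\gamma^{T-t}}{(H-1)^2}=\frac t{(H-1)^2}+o(1).$$

Apply Proposition 1 round by round, using the factor $\gamma^{-1}$ for each of the $n$ early rejections. There is $\lambda\ge1$, independent of $t$ and tending to $1$, such that
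$$W_t\ge(1-o(1))\,\gamma^{-n}W_1\,e^{-\lambda t/H^2}\qquad\text{for }T_0<t\le T-S.$$

Comparison with an integral gives $\sum_{t=1}^Te^{-\lambda t/H^2}\ge M/\lambda-1$. Restricting the sum to $T_0<t\le T-S$ removes $o(M)$ terms, each at most $1$. Substituting into (1) proves the lemma. ∎

#### A.1.3 Proof of Theorem 1

Put $S=\sqrt{HM}$. Fix $\eta>0$, and choose $x_0$ with $|\psi'(x_0)|\le\eta$. Let
$$T_0=\lceil S/\psi(x_0)+2S+1\rceil=o(M).$$
Fix $\mathcal A\in\mathbf{C_L}$ and an optimal strategy for each valuation. Let $n(x)$ be the number of rejections made by the valuation $\psi(x)$ in the first $T_0$ rounds.

The function $n(x)-Sx$ is bounded above on $[0,\infty)$ and is nonnegative at $0$. Choose $x_*$ at which it is nonnegative and within $1$ of its supremum. With $n_*=n(x_*)$, this means that
$$n_*\ge Sx_*\qquad\text{and}\qquad n(x_*+y)\le n_*+Sy+1\quad\text{for all }y\ge0.\tag{8}$$
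We bound the regret at the valuation $v_*=\psi(x_*)$.

If $x_*\ge x_0$, then (1), (8) and (2) give regret at least $Sx_*\psi(x_*)\ge(c-\eta)S$. If $x_*<x_0$ and $n_*\ge S/\psi(x_0)$, the regret is at least $v_*n_*\ge S$.

It remains to treat the case $x_*<x_0$ and $n_*<S/\psi(x_0)$. Let $U(v)$ be the optimal discounted surplus of valuation $v$. This function is nonnegative, and it is a maximum of finitely many affine functions of $v$. Outside finitely many points, $U'(v)$ therefore equals $\sum_t\gamma^{t-1}a_t$ for any optimal strategy of $v$.

For a strategy with at most $m$ rejections in the first $T_0$ rounds, this sum is at least $H(\gamma^m-\gamma^{T_0})$. For $y\in[0,1]$ we have $n_*+Sy+1\le T_0-S$. So (8) gives
$$U(v_*)\ge\int_0^1U'(\psi(x_*+y))\,|\psi'(x_*+y)|\,dy\ge H\gamma^{n_*+1}(1-\gamma^S)\int_0^1\gamma^{Sy}|\psi'(x_*+y)|\,dy.$$

The function $|\psi'|$ is positive and continuous on $[0,x_0+1]$, and $S/H\to\infty$. Hence the last integral is $(1+o(1))(H/S)|\psi'(x_*)|$, uniformly in $x_*\le x_0$. Lemma 1 now shows that the regret at $v_*$ is at least
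$$Sx_*\psi(x_*)+(1-o(1))\frac{HM}S|\psi'(x_*)|\ge(1-o(1))\,cS,$$
where we used $HM=S^2$ and (2). Since $\eta$ was arbitrary, the theorem follows. ∎

#### A.1.4 Proof of Proposition 2

(a) Let $X=\sum_t\gamma^{t-1}a_t$ for the strategy of the valuation $1/2$. By (1), the regret at this valuation is at least $\frac12(\sum_{t\le T}\gamma^{t-1}-X)$. The valuation $1$ can copy this strategy and earn at least $X/2$, so its regret is at least $X/2$. Averaging the two bounds gives (a). In particular, $R\ge1/4$.

(b) Consider valuations in $[1-\delta,1]$. By (1), each of them rejects at most $2R$ times.

Suppose that $v>v'$ make the same first $\tau$ decisions, where $4R\le\tau\le T$. At least $\tau/2$ of these decisions are acceptances. At each such round, $v$ can copy the continuation of $v'$, so its continuation surplus is at least $v-v'$. By (1),
$$v-v'\le2RH/\tau.\tag{9}$$

Put $Q=12RH$ and $\mu_k=Q(\delta/Q)^{2^k}\le1/2$. We construct sets $E_k$ of outer measure at least $\mu_k$, whose members reject at least $k$ times and act identically up to and including their $k$-th rejection. Start from $E_0=[1-\delta,1]$.

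Suppose that $E_k$ is given and $(Q/\delta)^{2^k}\le T$. Put $\tau=\lceil4RH/\mu_k\rceil$, so that $\tau\le Q/(2\mu_k)\le T$. By (9), the members of $E_k$ with no further rejection up to round $\tau$ have outer measure at most $\mu_k/2$. Divide the other members into at most $\tau$ classes according to the round of their next rejection. One class has outer measure at least $\mu_k/(2\tau)\ge\mu_k^2/Q=\mu_{k+1}$, and we take it as $E_{k+1}$.

The construction reaches the first $k$ with $(Q/\delta)^{2^k}>T$. Any member of this $E_k$ has regret at least $(1-\delta)k$, which proves (b). ∎

### A.2 Missed proofs from Section 4

#### A.2.1 A comparison of strategies

Consider an optimal strategy of a strategic $H$-bounded buyer, and a deviation that agrees with it before round $t\le T$. Let $\Delta_j$ be the deviation's surplus minus the original surplus in round $t+j$. Call the deviation *improving* if
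$$\sum_{j=0}^n\gamma^j\Delta_j>0\qquad\text{for all }0\le n\le T-t.$$

An improving deviation cannot exist. Indeed, the weights $\omega_j=\gamma_{t+j}\gamma^{-j}$, $0\le j\le T-t$, are positive and nonincreasing. With $\omega_{T-t+1}=0$, summation by parts gives
$$\sum_{j=0}^{T-t}\gamma_{t+j}\Delta_j=\sum_{n=0}^{T-t}(\omega_n-\omega_{n+1})\sum_{j=0}^n\gamma^j\Delta_j>0,$$
which contradicts optimality.

#### A.2.2 Proof of Proposition 3

**Left consistency.** The intervals $[q_l,q_l+w_l]$ are nested, and the $l$-th one contains all prices offered from phase $l$ on. A test price rejected in phase $l$ equals $q_{l+1}+w_{l+1}$. It is therefore at least every price of the later phases. It also exceeds the remaining prices of phase $l$, which are at most $\max\{q_l+\beta_l,q_{l+1}\}$. A rejected service price is repeated forever. This proves the first claim.

**Properties of the parameters.** The choice of $D_l$ gives
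$$H\gamma^{D_l}w_l\le\beta_l,\qquad H\gamma^{D_0}\le\frac1{48H^2},\qquad D_l\ge D_0\ge4.\tag{10}$$
Also, $(y_l-q_l)\rho^j\le\epsilon_l$ for $j\ge H^2\ln N_l$, so the ramp price equals $q_{l+1}$ for such $j$. Consequently, the $D_0$ rounds before any block of phase $l$ are service rounds at the price $q_l$.

**The buyer's behavior.** We prove the following by induction over rounds:

- (B1) every service price is accepted;
- (B2) a test price $z$ of phase $l$ is rejected only if $v\le z$, and accepted only if $v\ge z-\epsilon_l$.

As long as these statements hold, they preserve the invariant
$$\frac{w_l}{H+2}\le v-q_l\le w_l,\tag{11}$$
which is (4) for $l=0$. To see this, note that after the tests of phase $l$ we have $v\le q_l+k_l\epsilon_l=q_{l+1}+w_{l+1}$. If $k_l=3$, then $q_{l+1}=q_l$, and the lower bound persists. If $k_l\ge4$, then test $k_l-1$ was accepted. Hence $v\ge y_l$, that is, $v-q_{l+1}\ge w_{l+1}/3$.

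We record two consequences. First, (11) and $N_l\ge24$ give
$$\beta_l\le\frac{v-q_l}{2H},\tag{12}$$
so every service price is below $v$.

Second, during a ramp the margin $v-p$ shrinks by at most a factor $\rho$ per round, starting from $v-q_l$. If $k_l=3$, the ramp price is constant. Otherwise $v\ge y_l$, and the margin in the $j$-th round of the ramp is
$$\max\{v-q_{l+1},\ v-y_l+(y_l-q_l)\rho^j\}.\tag{13}$$

For a truthful buyer, the inductive step is now immediate. For a strategic buyer, we show that each possible violation admits an improving deviation.

*A service price $p$ is rejected in round $t$.* Put $u=v-p>0$. The buyer gets $0$ in round $t$ and at most $u$ in each later round. Let the deviation accept all service prices in rounds $t,\dots,t+D_0$ and reject everything else. Then one of the following holds:

1. The deviation earns at least $u\rho^j$ in round $t+j$, for all $0\le j\le D_0$.
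2. It earns $u$ in each of these rounds, except for $0$ in one test round and at least $u-u/(2H)$ in the round after the test.

Indeed, suppose that these rounds lie in one block. Then case 1 holds, by the property of ramps or because the service prices of a test block do not increase. Otherwise $t$ is among the last $D_0$ rounds of its block, and round $t+D_0$ lies in the next block. If that block belongs to phase $l$, then $p=q_l$, and (11) is already established for $l$. A ramp block gives case 1, and a test block gives case 2 by (12).

In case 1, the discounted shortfall from $u$ over these rounds is at most $u\sum_{j\ge1}j\gamma^j/H^2=\gamma u$. In case 2, it is at most $\gamma u+u/(2H)$. All later rounds add at most $H\gamma^{D_0}u$. Since $\Delta_0=u$, every partial sum is at least
$$u\Big(1-\gamma-\frac1{2H}-\frac1{48H^2}\Big)>0.$$

*A test price $z<v$ of phase $l$ is rejected.* Let the deviation accept $z$ and the rest of the block, and reject afterwards. All later prices are at least $q_l$ on every branch. Hence $\Delta_0>0$, $\Delta_1\ge\beta_l$, $\Delta_j\ge0$ for $2\le j\le D_l+1$, and $\Delta_j\ge-w_l$ thereafter. By (10), the discounted tail is at most $\gamma\beta_l$ in absolute value. So the deviation is improving.

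*A test price $z>v+\epsilon_l$ of phase $l$ is accepted.* Let the deviation reject $z$, accept the rest of the block, and reject afterwards. Now $\Delta_0>\epsilon_l$ and $\Delta_1\ge-\beta_l$, and the later terms obey the same bounds as in the previous case. Every partial sum exceeds $\epsilon_l-2\beta_l\ge0$.

This completes the induction.

**The regret.** Each phase contains at most one rejection. Phase $l\ge1$ begins only after at least $2^{2^{l-1}}$ rounds. So rejections cost at most $\log_2\log_2T+2$ in total.

Each accepted round costs at most $w$, which gives the bound $wT$ for these rounds. For the other bound, an accepted round of phase $l$ costs at most $w_l$. By (13), the $j$-th round of its ramp costs at most $w_{l+1}+w_l\rho^j$. Since $\sum_{j=1}^T\rho^j\le M\le H^2$, the accepted rounds cost at most
$$wM+wD_0+H^2\sum_{l\ge1}w_l+\sum_{l\ge0}\big(N_l(D_l+2)w_l+J_lw_{l+1}\big).\tag{14}$$

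The recursion for $w_l$ gives $w_l=4^{-l}K^{1-2^l}w$. Therefore
$$N_lw_l=12\cdot4^{-l}Kw,\qquad w_{l+1}\le4^{-l}K^{-2^l}w,\qquad\sum_{l\ge1}w_l\le w/K.$$
Moreover, $D_l=O(2^lH\ln K)$ and $J_l\le O(2^lH^2\ln K)+K^{2^l}$. As $K=\Theta(\sqrt H)$, the $l$-th term of the last sum in (14) is $O(2^{-l}wH^{3/2}\ln K)$. Thus (14) is at most $w\big(M+CH^{3/2}\ln(2H)\big)$. ∎

#### A.2.3 Proof of Proposition 4

Both claims are clear for a truthful buyer, so let the buyer be strategic.

Suppose that he rejects a descending price below $v$, and let $P_t$ be the last one he rejects. Either $t=T$ or he accepts $P_{t+1}$. Put $d=v-P_t>0$, $\sigma=\sigma_t$ and $u=d+(H+1)\sigma$.

By convexity of $\psi$, we have $\sigma_{t+1}\le\sigma$. So the buyer earns at most $d+\sigma$ in round $t+1$, and at most $d+(H+2)\sigma=u+\sigma$ in each later round.

Let the deviation accept $P_t$ and the opening block, where it earns $u$ per round, and then reject everything. Then $\Delta_0=d$, $\Delta_1\ge H\sigma$, $\Delta_j\ge-\sigma$ for $2\le j\le D_0$, and $\Delta_j\ge-\sigma-u$ thereafter. By (10), every partial sum with $n\ge1$ is at least
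$$d+\gamma H\sigma-\gamma^2H\sigma-\gamma^{D_0+1}Hu\ \ge\ d+\gamma\sigma-\frac{\gamma u}{H+1}\ =\ d-\frac{\gamma d}{H+1}>0.$$
The deviation is improving, which is impossible.

Now let the buyer accept $P_t$. The first claim gives $v\le P_{t-1}=q+w$, and for $t=1$ this is just $v\le1$. Suppose that $v-q<\sigma_t=w/(H+2)$. Then he loses more than $H\sigma_t$ in round $t$ and earns at most $\sigma_t$ in each later round. Since $\sum_{j\ge1}\gamma^j=H-1$, rejecting everything from round $t$ on is an improving deviation. Hence (4) holds. ∎

#### A.2.4 Proof of Theorem 2

If no price is accepted, then $v\le P_T$ by Proposition 4. By (2), the regret is at most $T\psi(T/S)\le cS$.

Otherwise let $P_t$ be the accepted price, and put $x=(t-1)/S$. The first $t-1$ rounds cost at most $Sx\psi(x)$, and round $t$ costs at most $1$. By convexity, $w\le(H+2)|\psi'(x)|/S$. The buyer remains $H$-bounded in the rest of the game. So Propositions 3 and 4 bound the total regret by
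$$Sx\psi(x)+\frac{(H+2)B}S|\psi'(x)|+\log_2\log_2T+3.$$
The identity in (2) now gives (6). The bound (7) follows from $B\le H^2+CH^{3/2}\ln(2H)$. ∎

#### A.2.5 Proof of Corollary 1

**Upper bounds.** The regret never exceeds $T$, which settles the case $T\le H$. For $T>H$, take $S=\sqrt{HM}+H+2$ in (6). Since $B=O(M)$, the regret is $O(\sqrt{HM}+\log\log T)$.

Moreover, $B=(1+o(1))M$ as $H\to\infty$, uniformly in $T$. Indeed, if $T\le H^{7/4}$, then $T=(1+o(1))M$. Otherwise $H^{3/2}\ln(2H)=o(M)$. Together with Theorem 1, this proves the asymptotic formula.

**Lower bounds.** Let $R$ be the worst-case regret of an algorithm in $\mathbf{C_L}$, and put $F=\min\{T,\sqrt{HT},H^{3/2}\}$. By Theorem 1, there is an absolute constant $C_0$ such that $R=\Omega(F)$ whenever $H\ge C_0$ and $T\ge C_0H$. In all other cases $F=O(\min\{T,H\})$, and Proposition 2(a) gives $R=\Omega(F)$.

It remains to show that $R=\Omega(\log\log T)$. If $T\le H$, then $R=\Omega(T)$ by Proposition 2(a). Otherwise the same proposition gives $H=O(R)$. Proposition 2(b) with $\delta=1/2$ then gives $\log_2\log_2T\le2R+\log_2\log_2(24RH)=O(R)$. ∎

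### A.3 Missed proofs from Section 5

#### A.3.1 Proof of Theorem 3

Let $p_*$ be the infimum of all prices that $\mathcal A$ can offer. If $p_*>0$, the valuation $p_*/2$ never buys. Its regret is $Tp_*/2$, which eventually exceeds $H^2$.

If $p_*=0$, fix $\eta>0$ and a history after which a price of at most $\eta$ is offered, say in round $t$. The valuation $1$ can follow this history without loss, reject that price, and accept all later ones. Hence
$$W_1\ge(1-\eta)H(\gamma^t-\gamma^T)=(1-\eta-o(1))H.$$
Apply Lemma 1 with $T_0=0$ and $M=(1-o(1))H^2$, and let $\eta\to0$. ∎

#### A.3.2 Proof of Theorem 4

We first treat the strategic buyer. We may assume that $v>0$. Let $m$ be the least integer with $2^{-m}<v$. If $T\le9m+1$, the regret is at most $vT\le2^{1-m}(9m+1)=O(1)$. So assume that $T\ge9m+2$. The optimal discounted surplus $U$ is then positive, since the buyer can reach level $m$.

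Put $g_t=\gamma^{t-1}$ for $t\le T$ and $g_t=0$ for $t>T$, and let $\Gamma_t=\sum_{t'>t}g_{t'}$. By the *plan* $(i,k)$ we mean leaving stage 1 at level $i$ and stage 2 at step $k$. Its two acceptances occur in rounds
$$t_1=9i+1,\qquad t_2=t_1+4k+1.$$
In stage 3, all prices are at least the base price $q$. Since $D_0\ge4$, the buyer may lock $q$ in any one of the first four rounds of that stage. He then earns $v-q$ in all its other rounds.

**Step 0: the optimal strategy completes stage 2.** Suppose not, and let $i$ be the last level reached. The buyer earns nothing before round $t_1=9i+1$, and all prices from then on equal $2^{-i}$. Since $U>0$, we have $d=v-2^{-i}>0$.

Suppose that he rejects in a round $t\in\{t_1,t_1+1\}$ with $t\le T$. The plan $(i,0)$ with a lock in round $t_1+2$ then gains at least $d(g_t-g_{t_1+2})>0$, a contradiction.

Otherwise $T=t_1$, so $i>m$ and $v>2^{1-i}$. Consider the plan $(i-1,1)$ followed by acceptance of the four remaining prices. It earns a nonnegative surplus in every round, and more than $d$ in round $T$. This is again a contradiction.

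From now on, let $(i,k)$ be the plan of the optimal strategy. Put $P=2^{-i}$ and $u=v-q$, and write $\Lambda=\Lambda_{t_2}=\Gamma_{t_2}/g_{t_2}$. Since $U>0$ and $q<P$, we have $u>0$ and
$$0<U\le(g_{t_1}+g_{t_2})(v-P)+u\Gamma_{t_2}.\tag{15}$$
We compare this bound with the surplus of four neighboring plans.

**Step 1: $v\ge P/12$.** The plan $(i+1,k)$ with a lock in round $t_2+10$ earns at least
$$-(g_{t_1}+g_{t_2})P/2+u\Gamma_{t_2}-10vg_{t_2}.$$
By (15), $(g_{t_1}+g_{t_2})(P/2-v)\le10vg_{t_2}\le5v(g_{t_1}+g_{t_2})$. So $v\ge P/12$. As $q\le P/128$, it follows that $u\ge P/14$ and $q\le u/6$.

**Step 2: if $k\ge1$, then $H>u/(2q)=64\cdot2^ku/P$.** Put $\Sigma=g_{t_2-3}+\dots+g_{t_2}$, so that $\Sigma\ge4g_{t_2}$. The plan $(i,k-1)$ has base price $2q$. With a lock in round $t_2$, it earns
$$(g_{t_1}+g_{t_2-4})(v-P)+(u-q)(\Sigma-g_{t_2}+\Gamma_{t_2}).$$
By (15) and $q\le u/6$,
$$q\Gamma_{t_2}\ge\tfrac58u\Sigma-(g_{t_2-4}-g_{t_2})(P-v).$$

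The subtracted product is at most $u\Sigma/2$. This is trivial if $v\ge P$. Otherwise (15) gives $P-v\le u\Lambda/2\le u\gamma H/2$, while $g_{t_2-4}-g_{t_2}=\Sigma/(\gamma H)$.

Hence $q\Gamma_{t_2}\ge u\Sigma/8\ge ug_{t_2}/2$, and so $H>\Lambda\ge u/(2q)$. Together with Step 1, this shows that $2^k\le H$. The last inequality is also true for $k=0$.

**Step 3: $v\le h$.** Suppose that $v>h$, which forces $i\ge1$. The plan $(i-1,k+1)$ has the same base price $q$, and its acceptances occur in rounds $t_1-9$ and $t_2-5$. With a lock in round $t_2-4$, its surplus exceeds the right-hand side of (15) by
$$(g_{t_1-9}+g_{t_2-5})(v-2P)-(g_{t_1}+g_{t_2})(v-P)+u(g_{t_2-3}+\dots+g_{t_2}).\tag{16}$$

If $k=0$, then $v>2P$, $t_1=t_2-1$ and $u>v-P$. So (16) is positive.

If $k\ge1$, then $v>P$, and the first two terms of (16) sum to at least $-2Pg_{t_1-9}$. Also $u\ge255P/256$, so Step 2 gives $H\ge63\cdot2^k$. Therefore
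$$\frac{g_{t_2}}{g_{t_1-9}}=\gamma^{4k+10}\ge1-\frac{4k+10}H\ge\frac89.$$
The last term of (16) thus exceeds $3Pg_{t_1-9}$, and (16) is again positive. Both cases contradict optimality.

**Step 4: $\Lambda\le17h/q$.** Consider the plan $(i,k+1)$ with a lock in round $t_2+5$. Its surplus exceeds the right-hand side of (15) by
$$(g_{t_2+4}-g_{t_2})(v-P)-u(\Gamma_{t_2}-\Gamma_{t_2+5})+\frac q2\Gamma_{t_2+5}\ \ge\ g_{t_2}\Big(\frac q2(\Lambda-5)-6v\Big).$$
By optimality this is not positive. Hence $\Lambda\le5+12v/q\le17h/q$, using Step 3.

**Step 5: the regret.** By Steps 2 and 3, the first $t_2$ rounds cost at most
$$vt_2\le2^{1-i}(9i+4k+2)=O(\ln(2H)).$$

If $\gamma^{T-t_2}>1/2$, then fewer than $H$ rounds remain, and they cost at most $H$.

Otherwise $\Lambda\ge(H-1)/2$, and Step 4 gives $H\le35h/q=\hat H$. So the buyer is $\hat H$-bounded. Steps 1 and 3 give
$$\frac{h-q}{\hat H+2}\le q\le u\le h-q,$$
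which is (4). By Proposition 3, stage 3 costs at most $O(\hat H^2)+\log_2\log_2T+2$. Finally, $\hat H\le35\cdot256\cdot2^k=O(H)$. This proves the first claim.

A truthful buyer with $v>0$ follows the plan $(i,0)$ for the least $i$ with $2^{-i}\le v$. The first two stages cost at most $v(9i+2)=O(1)$. In stage 3, condition (4) holds and $\hat H=O(1)$. So Proposition 3 gives the second claim. ∎
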